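# Edge Discovery under Total Positivity Alone: Two Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph recovery for $p$-dimensional Gaussian distributions that are multivariate totally positive of order two (MTP$_2$). We assume nothing else: no diagonal dominance, sparsity, eigenvalue bound or minimum edge strength. We give a polynomial-time estimator, with no parameter other than a confidence level, that with high probability reports no false edge. For every such distribution and every fixed $\kappa>0$, it misses only $O((p/n)^2\log^3p)$ of the edges with partial correlation at least $\kappa$, where $n\le 2p$ is the sample size. It therefore misses $o(p)$ of them once $n\gg\sqrt p\log^{3/2}p$. We show that the threshold $\sqrt p$ is optimal up to this logarithmic factor, and that it becomes $p$ without total positivity. Missing no strong edge is much harder: for every $\nu>0$, some edges of constant strength cannot be detected from $p^{1-\nu}$ samples, even in well-conditioned MTP$_2$ models. The main tool is a confidence bound for explained variance that does not depend on the condition number of a totally positive design.

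## 1 Introduction

An edge of an estimated graphical model asserts that no other variables explain the dependence between its endpoints. When $p$ exceeds $n$, this assertion usually rests on sparsity, incoherence or eigenvalue assumptions. Total positivity is a qualitative alternative. For instance, it makes the maximum likelihood estimator exist for very small samples [14, 20].

Wang and Uhler [24] proposed a penalized likelihood estimator for MTP$_2$ distributions that, for every sufficiently large penalty, returns a subgraph of the true graph. Their theorem has no degree bound and needs only $n\gtrsim\log p$. It requires the precision matrix to be diagonally dominant by a factor exceeding $1+\sqrt2$, or a related condition on its Kronecker square. They asked whether this condition can be relaxed and whether tuning can be avoided.

Later work replaced diagonal dominance by other conditions. Wang, Roy and Uhler [23] avoid tuning under degree, eigenvalue and signal-strength bounds. Kelner, Koehler, Meka and Moitra [11] remove the eigenvalue bounds, but their graph recovery needs every nonzero partial correlation to exceed some $\kappa$, which forces degrees of at most $\kappa^{-2}$. Soloff, Guntuboyina and Jordan [21] prove consistency without sparsity in an averaged loss that does not control false edges.

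Outside total positivity, confidence statements for $p>n$ use sparsity and eigenvalue bounds [18] or other conditions on the regression structure [16]. Wasserman, Kolar and Rinaldo [25] sought graphs with no false edges under weak assumptions and concluded that $n>p$ is needed; see also [6].

We determine what total positivity gives by itself. The contributions are the following.

- We construct simultaneous confidence intervals for all partial correlations that are valid for every Gaussian MTP$_2$ distribution. The resulting graph has no false edges, and it contains all but $o(p)$ strong edges even when $p$ is nearly $n^2$ (Theorem 3.1 and Corollary 3.2). Neither validity nor power requires a further assumption.
- We bound the explained variance in a nonnegative regression on an unknown, arbitrarily ill-conditioned MTP$_2$ design from about $\sqrt p$ samples (Theorem 4.1). For unrestricted designs, even distinguishing no signal from no noise takes order $p$ samples [12].
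- We prove that order $\sqrt p$ samples are necessary for finding most strong edges (Theorem 5.1). Finding all of them can require more than $p^{1-\nu}$ samples for any $\nu>0$ (Theorem 5.2). In particular, no estimator has the max-norm guarantee of [24] once diagonal dominance is dropped.

## 2 Problem setup and notation

We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^p$, where $p\ge4$. An unknown mean can be removed at the cost of one observation. The distribution is MTP$_2$ exactly when $K^*=(\Sigma^*)^{-1}$ is an *M-matrix*, meaning positive definite with nonpositive off-diagonal entries [10]. Principal submatrices and Schur complements of M-matrices are M-matrices, and their inverses are entrywise nonnegative [3].

The partial correlations are $\rho_{ij}=-K^*_{ij}/(K^*_{ii}K^*_{jj})^{1/2}$. We write $E^*$ for the set of pairs with $\rho_{ij}\ne0$ and $E^*_\kappa$ for those with $\rho_{ij}\ge\kappa$.

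**Definition 2.1.** An estimator $\hat E$ is *honest at level $\alpha$* over a class of distributions if $\mathbb P(\hat E\subseteq E^*)\ge1-\alpha$ for every member of the class.

The following quantity governs how hard it is to certify the edges at a node. The estimator does not need to know it.

**Definition 2.2.** The *load* of node $i$ is
$$\ell_i:=(K^*_{ii})^{-1/2}\sum_{j\ne i}|K^*_{ij}|\,\mathrm{Var}(X_j\mid X_i)^{1/2}.$$

**Lemma 2.3.** *Every Gaussian MTP$_2$ distribution satisfies:*

*(a) $\sum_i\ell_i^2\le2p$;*

*(b) $\ell_i^2\le\deg(i)$;*

*(c) $\ell_i^2\le2$ for all $i$, if the inverse correlation matrix is weakly diagonally dominant;*

*(d) $\sum_{j\ne i}\rho_{ij}^2<1$.*

Thus a typical node has bounded load, however dense the graph is. Part (a) is a form of Foster's theorem on electrical networks [7]. The weights $\mathrm{Var}(X_j\mid X_i)^{1/2}$, the argument for (b) and the degree bound implied by (d) are from [11].

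We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

In the upper bounds we assume $n\le2p$. For $n\ge2p$, ordinary sample partial correlations already have uniform error $O(\sqrt{\log p/n})$.

## 3 Robustness and consistency guarantees

### 3.1 Main results

For $\alpha\in(0,1)$, put
$$\varepsilon_{n,p}:=\frac{\sqrt{p\log(p/\alpha)}\,\log p}{n}.$$

**Theorem 3.1.** *The polynomial-time procedure of Section 3.2 takes only the data and $\alpha$ as input and returns intervals $[\rho^-_{ij},\rho^+_{ij}]$. For every Gaussian MTP$_2$ distribution, with probability at least $1-\alpha$, all pairs $i\ne j$ satisfy*
$$\rho^-_{ij}\le\rho_{ij}\le\rho^+_{ij},\qquad \rho^+_{ij}-\rho^-_{ij}\le C\varepsilon_{n,p}\bigl(1+\max(\ell_i,\ell_j)\bigr).$$

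Define the nested graphs $\hat E^\lambda:=\{\{i,j\}:\rho^-_{ij}>\lambda\}$ for $\lambda\ge0$. The tuning-free choice is $\hat E^0$.

**Corollary 3.2.** *On the event of Theorem 3.1:*

*(a) $\hat E^\lambda\subseteq E^*$ for every $\lambda\ge0$.*

*(b) For every $\kappa>0$,*
$$|E^*_\kappa\setminus\hat E^0|\le C\,\frac{p^2\log(p/\alpha)\log^2p}{\kappa^4n^2}.$$

*(c) $\hat E^0$ contains every edge with $\rho_{ij}>C\sqrt d\,\varepsilon_{n,p}$ whose endpoints have degree at most $d$, whatever the rest of the graph is.*

*(d) If the inverse correlation matrix is weakly diagonally dominant, $\hat E^0$ contains every edge with $\rho_{ij}>C\varepsilon_{n,p}$.*

Appendix A contains the proofs.

**Remark 3.3.** On strongly diagonally dominant models, the estimator of [24] needs far fewer samples than ours. Theorem 5.1 shows that this is unavoidable. Any estimator that is honest over all MTP$_2$ distributions needs order $\sqrt p$ samples already on such a model.

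### 3.2 The estimator

Let $a\ge1$ be the universal constant of Lemma B.2. Let $C_0,C_1,C_2$ be sufficiently large universal constants, and let $c_0$ be a sufficiently small one, chosen last. Set
$$R=\lfloor\log_2(8a^2p)\rfloor+2,\qquad m=\Bigl\lfloor\frac n{3(R+4)}\Bigr\rfloor,\qquad L=C_0\log(p/\alpha),$$
$$\delta=\sqrt{L/m},\qquad \Lambda=24a\sqrt{p/m},\qquad \eta=\Lambda\delta .$$
If $m=0$ or $\eta>c_0$, return $[0,1]$ for every pair. Otherwise $\Lambda\ge1$ and $\delta\le\eta\le C\varepsilon_{n,p}$. Form $R+4$ disjoint batches of $3m$ observations.

A batch yields $m$ independent observations from the centered conditional law of $X_{S^c}$ given $X_S$, for any set $S$ with $|S|\le2m$ chosen independently of that batch. To obtain them, multiply the columns in $S^c$ by an $m\times3m$ matrix with orthonormal rows that annihilates the columns in $S$ and depends only on those columns.

**Step 1 (select).** Let $\mathbf X$ consist of $m$ rows of the first batch, with columns $\mathbf x_j$. For each $i$, put $\hat s_j=\min_t|\mathbf x_j-t\mathbf x_i|/\sqrt m$ and solve
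$$\min_{\theta:\ \theta_i=1}\ \frac{|\mathbf X\theta|}{\sqrt m}+2C_1\delta\sum_{j\ne i}\hat s_j|\theta_j|.\tag{1}$$
This is a weighted square-root lasso [2]. Once $\mathbf X\theta$ is fixed, (1) is a linear program with $m$ equality constraints in the coordinates $j\ne i$. We may therefore take a solution whose support $S_i$ outside $i$ has at most $m$ elements.

**Step 2 (certify).** The share of variance that $S_i$ leaves for the other variables to explain is
$$e_i:=1-\frac{\mathrm{Var}(X_i\mid X_{[p]\setminus\{i\}})}{\mathrm{Var}(X_i\mid X_{S_i})}.$$
Condition the next $R+2$ batches on $X_{S_i}$. Apply the procedure of Section 4 to the regression of $X_i$ on the remaining variables, obtaining an upper bound $U_i$ for $e_i$. If no variable remains, put $U_i=0$.

**Step 3 (report).** Condition the last batch on $S=(S_i\cup S_j)\setminus\{i,j\}$. Let $\hat r_{ij}$ be the resulting uncentered sample correlation of coordinates $i$ and $j$. Return
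$$\rho^+_{ij}=\hat r_{ij}+C_2\delta,\qquad\rho^-_{ij}=\hat r_{ij}-C_2\delta-2\max(U_i,U_j).$$

## 4 A confidence bound for explained variance

Let $W\in\mathbb R^q$, with $q\le p$, be a centered Gaussian MTP$_2$ vector with covariance $\Sigma$. Let $Y$ equal $\beta^TW$ plus independent centered Gaussian noise, where $\beta\ge0$. We seek an upper bound for $e:=\beta^T\Sigma\beta/\mathrm{Var}(Y)$.

Checking a fit through its residual is a familiar route to honest confidence sets [17]. The quadratic statistics of [5, 22] estimate $\beta^T\Sigma^2\beta$, with error of order $\|\Sigma\|\sqrt p/n$ when $\mathrm{Var}(Y)=1$. Converting this into a bound on $e$ uses both extreme eigenvalues of $\Sigma$.

We remove the largest eigenvalue by using a resolvent of the Gram matrix. We remove the smallest by combining positivity with a reweighting of the variables, in the spirit of Sinkhorn scaling [19].

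Take a batch with design $\mathbf W\in\mathbb R^{m\times q}$, and positive weights $w$ with $D_w=\mathrm{diag}(w)$. Define
$$G=\mathbf WD_w\mathbf W^T,\quad s=m\Lambda,\quad\tau=s\bigl(\lfloor\lambda_{\min}(G)/s\rfloor-42\bigr),\quad M=\Bigl(I+\frac{G-\tau I}s\Bigr)^{-1}.$$
For a variable $V$ with data column $y$ in the same batch, put
$$\hat g_V:=\Lambda\Bigl(\frac{\mathrm{tr}M}m-\frac{y^TMy}{|y|^2}\Bigr).\tag{2}$$
Write $\hat g_j$ when $V=W_j$. The procedure uses $R+2$ independent batches of size $m$.

1. Rescale each $W_j$ by its sample root mean square in the first batch. Set $w_j=1/p$ and declare every $j$ active.
2. Perform $R$ rounds, each on a fresh batch. Compute all $\hat g_j$ at the current weights. Permanently freeze each active $j$ with $w_j(\hat g_j-a\eta)\ge2a$. Then double the weights that are still active.
3. On the last batch, with the final weights, return $U:=3a(\hat g_Y+a\eta)$.

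**Theorem 4.1.** *If $\eta\le c_0$, then with probability at least $1-Cp^2e^{-L}$,*
$$e\le U\le C(\Lambda e+\eta).$$

Appendix B contains the proof. The size of the factor $\Lambda\asymp\sqrt{p/m}$ matters for dense graphs. At a typical node, Step 1 only achieves $e_i\lesssim\delta$, and $\Lambda\delta=\eta$ is exactly the noise level of the bound.

## 5 Lower bounds

For $0<\kappa\le1/2$, let $P_\kappa$ be the unit-variance Gaussian law consisting of $\lfloor p/4\rfloor$ independent pairs with correlation $\kappa$, together with independent remaining coordinates. It is MTP$_2$. For $\kappa\le1/3$ it also satisfies the assumption of [24].

**Theorem 5.1.** *If $\hat E$ is honest at level $\alpha$ over the Gaussian MTP$_2$ distributions, then every edge $\{i,j\}$ of $P_\kappa$ satisfies*
$$P_\kappa(\{i,j\}\in\hat E)\le\alpha+C\bigl(\kappa n/\sqrt p\bigr)^{1/2}.$$

So when $n=o(\sqrt p/\kappa)$, every honest estimator misses order $p$ edges in expectation. Both the threshold in Corollary 3.2(b) and the rate $\varepsilon_{n,p}$ are therefore optimal up to logarithms. The proof adapts the sparse-mixture argument for signal detection [9].

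Corollary 3.2(b) allows some strong edges to be missed. The next result shows that this is necessary until $n$ is almost linear in $p$.

**Theorem 5.2.** *Let $\mathcal P$ be the class of Gaussian MTP$_2$ distributions whose covariance has spectrum in $[1/2,4]$. For every $\nu>0$ there is $\kappa>0$ such that, if $p\to\infty$ and $n\le p^{1-\nu}$,*
$$\inf_\psi\Bigl\{\sup_{P\in\mathcal P:\ \rho_{12}=0}P(\psi=1)+\sup_{P\in\mathcal P:\ \rho_{12}\ge\kappa}P(\psi=0)\Bigr\}\to1,$$
*where the infimum is over all tests based on $n$ observations.*

Without sign constraints, lower bounds of this order for explained variance were obtained by moment matching in [12, 22]. To respect the signs, we hide a perturbation of fixed rank beneath a common factor. We then bound its Fisher information by repeated integration by parts. Appendix C proves both theorems.

## 6 Comparison with general distributions

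The square-root threshold is a consequence of total positivity. On the same distribution $P_\kappa$, honesty over all Gaussian laws costs order $p$ samples.

**Proposition 6.1.** *If $\hat E$ is honest at level $\alpha$ over all nonsingular centered Gaussian distributions, then every edge of $P_\kappa$ satisfies $P_\kappa(\{i,j\}\in\hat E)\le\alpha+C\sqrt{n/p}$.*

This is a variant of the lower bounds of [6, 12]. We include a short proof in Appendix D.

## 7 Discussion

Total positivity alone leads to two thresholds. About $\sqrt p$ samples are necessary and sufficient to certify all but $o(p)$ edges of a fixed strength $\kappa$. To certify all of them, the exponent of $p$ in the sample size must tend to one as $\kappa\to0$.

Several questions remain. Our bounds at the first threshold differ by a factor $\log^{3/2}p$. We have not shown that $(p/n)^2$ is the optimal number of missed edges between the thresholds. The constants are not optimized, and we make no claim about performance at moderate sample sizes. Finally, the proofs use Gaussian conditioning, so the transelliptical setting of [24] needs a different argument.

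## References

[1] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[2] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

[3] A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[5] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[6] R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

[7] R. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

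[9] Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.

[10] S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 1983.

[11] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[14] S. Lauritzen, C. Uhler and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Annals of Statistics*, 2019.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] Y. Lin, Z. Zhou, S. Shi and X. Sun. Projection-based partial correlation inference beyond sparsity. arXiv:2611.13657.

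[17] R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Annals of Statistics*, 2013.

[18] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 2015.

[19] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 1964.

[20] M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 2015.

[21] J. Soloff, A. Guntuboyina and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

[22] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. arXiv:1602.08006.

[23] Y. Wang, U. Roy and C. Uhler. Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. arXiv:1906.05159.

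[24] Y. Wang and C. Uhler. Robust estimation of high-dimensional graphical models under total positivity. Preprint, March 2019.

[25] L. Wasserman, M. Kolar and A. Rinaldo. Estimating undirected graphs under weak assumptions. arXiv:1309.6933.

[26] L. Zhou, F. Koehler, D. Sutherland and N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. *ACM/IMS Journal of Data Science*, 2024.

## A Theoretical analysis in Sections 2 and 3

We use the following standard facts [4, 8, 13, 15]. Here $Z$ is an $m\times r$ standard Gaussian matrix and $\xi$ is a standard Gaussian vector.

- **(F1)** For $\lambda_k\ge0$, with probability at least $1-2e^{-u}$,
$$\Bigl|\sum_k\lambda_k(\xi_k^2-1)\Bigr|\le2\Bigl(u\sum_k\lambda_k^2\Bigr)^{1/2}+2u\max_k\lambda_k.$$
- **(F2)** For a set $\mathcal S$ of unit vectors, with probability at least $1-e^{-u^2/2}$,
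$$\inf_{x\in\mathcal S}|Zx|\ge\sqrt{m-1}-\mathbb E\sup_{x\in\mathcal S}\xi^Tx-u.$$
- **(F3)** For fixed $D$, each of the bounds $\|ZD\|\le\|D\|_F+(\sqrt m+u)\|D\|$ and $\sigma_{\min}(Z)\ge\sqrt m-\sqrt r-u$ holds with probability at least $1-e^{-u^2/2}$.
- **(F4)** A $1$-Lipschitz function of $\xi$ is within $u$ of its mean with probability at least $1-2e^{-u^2/2}$.

### A.1 Proof of Lemma 2.3

Loads do not change under positive rescaling of the coordinates. Dividing $X_i$ by $(\Sigma^*\mathbf 1)_i>0$ makes the row sums of the precision matrix positive. So assume that its row sums $\mu_i$ are nonnegative.

Write $c_{ij}=-K^*_{ij}$ and $\Gamma_{ij}=\mathrm{Var}(X_i-X_j)\ge\mathrm{Var}(X_j\mid X_i)$. Then
$$x^TK^*x=\sum_{i<j}c_{ij}(x_i-x_j)^2+\sum_i\mu_ix_i^2.\tag{3}$$
Since $\sum_{j\ne i}c_{ij}\le K^*_{ii}$, Cauchy–Schwarz gives $\ell_i^2\le\sum_{j\ne i}c_{ij}\Gamma_{ij}$.

For (a), use $\sum_{i<j}c_{ij}\Gamma_{ij}\le\mathrm{tr}(K^*\Sigma^*)=p$.

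For (b), note that $\Gamma_{ij}=\max_x(x_i-x_j)^2/x^TK^*x$. By (3), $c_{ij}\Gamma_{ij}\le1$.

For (c), we may work in the correlation scale. There $1=(K^*\Sigma^*)_{ii}=\mu_i+\frac12\sum_{j\ne i}c_{ij}\Gamma_{ij}$.

For (d), the nonnegative matrix $(\rho_{ij})$ with zero diagonal has largest eigenvalue below one. By the Perron–Frobenius theorem its operator norm is below one, and hence so is the norm of each row. ∎

### A.2 Preliminary lemmas for the proof of Theorem 3.1

The first lemma follows the method of optimistic rates [26].

**Lemma A.1.** *For each $i$, with probability at least $1-Cpe^{-L}$, we have $e_i\le C\delta(1+\ell_i)$.*

*Proof.* Let $s_j^2=\mathrm{Var}(X_j\mid X_i)$, $N(\theta)=\sum_{j\ne i}s_j|\theta_j|$ and $\sigma(\theta)^2=\theta^T\Sigma^*\theta$. Let $\tilde X_j$ be the residual of $X_j$ regressed on $X_i$. If $\sigma(\theta)=1$, then
$$\theta^TX=tX_i/(\Sigma^*_{ii})^{1/2}+\sum_{j\ne i}\theta_j\tilde X_j\quad\text{with }|t|\le1.$$
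So the expected supremum of $\theta^TX$ over $\{\sigma(\theta)=1,\ N(\theta)\le r\}$ is at most $1+r\sqrt{2\log2p}$.

Apply (F2) with $u=\sqrt{2L}$ for $r=1,\dots,\lceil1/\delta\rceil$. For $C_1\ge1$ large enough, we obtain
$$|\mathbf X\theta|/\sqrt m\ge(1-C_1\delta)\sigma(\theta)-C_1\delta N(\theta)\quad\text{for all }\theta.\tag{4}$$
Indeed, by homogeneity we may take $\sigma(\theta)=1$. If $N(\theta)>1/\delta$, the right side is negative. Otherwise use $r=\max(1,\lceil N(\theta)\rceil)$.

Let $\theta^*$ be the $i$th column of $K^*$ divided by $K^*_{ii}$. Then $\sigma(\theta^*)=\sigma_i:=(K^*_{ii})^{-1/2}$ and $N(\theta^*)=\sigma_i\ell_i$. Since $m\hat s_j^2/s_j^2\sim\chi^2_{m-1}$, (F1) lets us assume that $s_j/2\le\hat s_j\le2s_j$ for all $j$, and that $|\mathbf X\theta^*|/\sqrt m\le(1+C\delta)\sigma_i$.

Compare the objective (1) at its solution $\hat\theta$ and at $\theta^*$. By (4),
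$$(1-C_1\delta)\sigma(\hat\theta)\le\sigma_i(1+C\delta+4C_1\delta\ell_i).$$
Now use $\mathrm{Var}(X_i\mid X_{S_i})\le\sigma(\hat\theta)^2$ and $1-(1+x)^{-2}\le2x$. ∎

**Lemma A.2.** *Let $\rho'$ be the correlation of $X_i$ and $X_j$ given $X_S$, where $S=(S_i\cup S_j)\setminus\{i,j\}$. Then $\rho'-2\max(e_i,e_j)\le\rho_{ij}\le\rho'$.*

*Proof.* Scale so that $K^*_{ii}=K^*_{jj}=1$. Put $J=\{i,j\}$ and $T=(S\cup J)^c$. The precision matrix of $X_J$ given $X_S$ is $K^*_{JJ}-H$, where $H=K^*_{JT}(K^*_{TT})^{-1}K^*_{TJ}$. The matrix $H$ is positive semidefinite and entrywise nonnegative. Thus
$$\rho'=\frac{\rho_{ij}+H_{ij}}{\sqrt{(1-H_{ii})(1-H_{jj})}}\ge\rho_{ij}.$$
Since $S\cup\{j\}\supseteq S_i$, we have $H_{ii}=1-1/\mathrm{Var}(X_i\mid X_{S\cup\{j\}})\le e_i$. Likewise $H_{jj}\le e_j$. All entries of $H$ are therefore at most $\bar e=\max(e_i,e_j)$, and $\rho_{ij}\ge\rho'(1-\bar e)-\bar e\ge\rho'-2\bar e$. ∎

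### A.3 Main proof

*Proof of Theorem 3.1.* If the procedure returns $[0,1]$, then $\varepsilon_{n,p}\ge c$ and both claims hold.

Otherwise condition on the first batch. The law given $X_{S_i}$ is MTP$_2$, as is its marginal on the variables other than $X_i$. The regression coefficients of $X_i$ on these variables are $-K^*_{ij}/K^*_{ii}\ge0$. So Theorem 4.1 applies. With Lemma A.1 it gives
$$e_i\le U_i\le C\eta(1+\ell_i).$$
By (F1) and polarization, $|\hat r_{ij}-\rho'|\le C_2\delta$ with probability at least $1-Ce^{-L}$. Lemma A.2 now gives coverage, and the width is $2C_2\delta+2\max(U_i,U_j)$. The total failure probability is at most $Cp^3e^{-L}$, which is at most $\alpha$ for $C_0$ large. ∎

*Proof of Corollary 3.2.* Part (a) follows from coverage. An edge lies in $\hat E^0$ whenever $\rho_{ij}$ exceeds the width of its interval, so (c) and (d) follow from Lemma 2.3(b) and (c).

For (b), a missed edge of $E^*_\kappa$ has an endpoint with $1+\ell_i\ge\kappa/(C\varepsilon_{n,p})$. Lemma 2.3(a) gives $\sum_i(1+\ell_i)^2\le6p$, so there are at most $Cp\varepsilon_{n,p}^2/\kappa^2$ such nodes. By Lemma 2.3(d), each meets at most $\kappa^{-2}$ edges of $E^*_\kappa$. ∎

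## B Theoretical analysis in Section 4

### B.1 Notation

By (F1), the initial rescaling gives $1/2\le\Sigma_{jj}\le2$ for all $j$ with probability at least $1-2pe^{-L}$. We condition on such a rescaling. Let $A=D_w^{1/2}\Sigma D_w^{1/2}$ have eigenvalues $\lambda_1,\dots,\lambda_q$, and put $t(\lambda)=\lambda/(1+\lambda/\Lambda)$.

For $V$ jointly Gaussian with $W$, let $v=\mathrm{Cov}(W,V)/\mathrm{Var}(V)^{1/2}$. Let $c_k$ be the correlation of $V$ with the $k$th principal component of $D_w^{1/2}W$. Define
$$g_V(w):=v^T(D_w^{-1}+\Sigma/\Lambda)^{-1}v=\sum_{k=1}^qc_k^2\,t(\lambda_k).\tag{5}$$
The equality holds because $D_w^{1/2}v$ has coordinates $\sqrt{\lambda_k}\,c_k$ in the eigenbasis of $A$.

Write $g_j=g_{W_j}$. The first expression in (5) shows that $g_j$ is nondecreasing in every weight, and that
$$g_j(2w)\le2g_j(w),\qquad g_j(w)\ge t(w_j\Sigma_{jj}),\qquad(A\,t(A))_{jj}=w_j\Sigma_{jj}g_j(w).\tag{6}$$
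For the middle inequality, use $v^TN^{-1}v\ge v_j^2/N_{jj}$ for $N\succ0$.

### B.2 Preliminary lemmas for the proof of Theorem 4.1

The first lemma is where total positivity enters.

**Lemma B.1.** *We always have $g_Y\le\Lambda e$. If $w_jg_j\ge2$ for all $j$, then also $e\le3g_Y$.*

*Proof.* The first claim follows from (5), since $t\le\Lambda$ and $\sum_kc_k^2=e$.

For the second, take $\mathrm{Var}(Y)=1$ and $b=D_w^{-1/2}\beta\ge0$. Then $e=b^TAb$ and $g_Y=b^TA\,t(A)b$. Both $A$ and $t(A)=(A^{-1}+I/\Lambda)^{-1}$ are inverses of M-matrices, so their product is entrywise nonnegative. By (6), its diagonal entries are at least one. Hence $g_Y\ge|b|^2$.

Since $\Lambda\ge1$, we have $t(\lambda)\ge1/2$ for $\lambda\ge1$. Thus $\lambda\le1+2\lambda t(\lambda)$ for all $\lambda\ge0$, which gives $e\le|b|^2+2g_Y\le3g_Y$. ∎

The next lemma places no bound on $\|A\|$. It separates large eigenvalues from small ones, as in the analysis of ridgeless regression [1].

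**Lemma B.2.** *There is a universal $a\ge1$ with the following property, for any $\Lambda>0$. Suppose that $\delta\le c$ and that the fixed weights $w$ satisfy*
$$\sum_k\min(\lambda_k,\Lambda)^2\le m\Lambda^2/4.\tag{7}$$
*Then, with probability at least $1-Ce^{-L}$,*
$$g_V/a-a\Lambda\delta\le\hat g_V\le ag_V+a\Lambda\delta.\tag{8}$$

*Proof.* Take $\mathrm{Var}(V)=1$. Let $Z$ have independent standard Gaussian columns $z_0,\dots,z_q\in\mathbb R^m$. We can write $G=ZDZ^T$ and $y=\sum_{k=0}^qc_kz_k$, where $D=\mathrm{diag}(\lambda_k)$, $\lambda_0=0$ and $\sum_{k=0}^qc_k^2=1$. The column $z_0$ carries the part of $V$ that is independent of $W$.

Split $G=B+T$, where $B=Z_BD_BZ_B^T$ collects the indices with $\lambda_k\le\Lambda$ and $T=Z_TD_TZ_T^T$ collects the rest. By (7), $Z_T$ has at most $m/4$ columns. Put $\mu=\mathrm{tr}D_B$.

*Step 1: a good set.* Let $\mathcal G$ be the set of $Z$ for which
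$$\|B-\mu I\|\le20s,\quad\|Z_BD_B\|\le3\sqrt m\Lambda,\quad\sigma_{\min}(Z_T)\ge\sqrt m/4,\quad|y|^2\le2m.$$
The third condition is omitted if $Z_T$ has no columns. Then $\mathbb P(\mathcal G^c)\le Ce^{-cm}$. For the first condition, (F1) with $u=4m$ bounds $|x^TBx-\mu|$ by $10s$ for a fixed unit vector $x$, and we take a union bound over a $1/4$-net of size $9^m$. The other conditions follow from (F3) and (F1).

On $\mathcal G$ we have $|\lambda_{\min}(G)-\mu|\le20s$, because $T\succeq0$ is singular. So $\tau$ is one of the at most 42 multiples of $s$ in $[\mu-63s,\mu-22s]$. By a union bound, we may treat $\tau$ as a fixed number in this interval.

For all $Z$, define $M=(I+(G-\tau I)_+/s)^{-1}$, using the spectral positive part. Then $0\preceq M\preceq I$. Whenever $\|B-\mu I\|\le20s$, we have
$$2sI\preceq B-\tau I\preceq83sI,\tag{9}$$
and taking the positive part changes nothing. Put $F=\mathrm{tr}M-y^TMy$.

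*Step 2: concentration.* On $\mathcal G$, the identity $MT=sI-M(sI+B-\tau I)$ gives $\|MT\|\le85s$. Multiplying on the right by $Z_T(Z_T^TZ_T)^{-1}$ gives $\|MZ_TD_T\|\le340s/\sqrt m$. Hence $\|MZD\|\le C\sqrt m\Lambda$.

For $Z,Z'\in\mathcal G$ and $\Delta=Z'-Z$, the resolvent identity reads
$$M-M'=s^{-1}\bigl[M\Delta(M'Z'D)^T+(MZD)\Delta^TM'\bigr].$$
Therefore $\|M-M'\|_F\le C\|\Delta\|_F/\sqrt m$. Since $|y-y'|\le\|\Delta\|_F$ and $|y|^2,|y'|^2\le2m$, it follows that
$$|F(Z)-F(Z')|\le C\sqrt m\,\|\Delta\|_F.$$

Extend $F$ from $\mathcal G$ to a function $\bar F$ on the whole space, with the same Lipschitz constant and with values in $[-2m,2m]$. Since $\mathbb EF^2\le Cm^2$, we have $|\mathbb EF-\mathbb E\bar F|\le Cme^{-cm}\le C$. By (F4),
$$|F-\mathbb EF|\le Cm\delta\quad\text{with probability at least }1-Ce^{-L}.\tag{10}$$

*Step 3: the mean.* Changing the sign of one column of $Z$ leaves $M$ unchanged. Hence $\mathbb Ez_k^TMz_l=0$ for $k\ne l$, and
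$$\mathbb EF=\sum_kc_k^2h_k,\qquad h_k:=\mathbb E[\mathrm{tr}M-z_k^TMz_k].$$
Define $M_k$ like $M$, with $G-\lambda_kz_kz_k^T$ in place of $G$, and put $x_k=z_k^TM_kz_k$. Since $M_k$ is independent of $z_k$, we have $\mathbb Ex_k=\mathbb E\,\mathrm{tr}M_k$. Thus
$$h_k=\mathbb E[\mathrm{tr}M-\mathrm{tr}M_k]+\mathbb E[x_k-z_k^TMz_k].$$

Let $\Pi_k$ project onto the orthogonal complement of the columns of $Z_T$ other than $z_k$. It is independent of $z_k$ and has rank at least $3m/4$. Outside an event of probability $Ce^{-cm}$, we have (9), $|z_k|^2\le2m$ and $|\Pi_kz_k|^2\ge m/2$. The exceptional event contributes at most $C$ to $|h_k|$.

Off that event, $G-\lambda_kz_kz_k^T-\tau I\succeq0$ and $M_k\succeq\Pi_k/84$. In particular, $m/168\le x_k\le2m$. The Sherman–Morrison formula gives
$$x_k-z_k^TMz_k=x_k\,\frac{\lambda_kx_k/s}{1+\lambda_kx_k/s},$$
which lies between universal positive multiples of $mt(\lambda_k)/\Lambda$. Also $|\mathrm{tr}M-\mathrm{tr}M_k|\le1$, because $M_k-M$ has rank at most one and lies between $0$ and $I$. Summing over $k$ yields
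$$cmg_V/\Lambda-C\le\mathbb EF\le Cmg_V/\Lambda+C.\tag{11}$$

Finally, $|\hat g_V-\Lambda F/m|\le\Lambda\bigl||y|^2/m-1\bigr|\le C\Lambda\delta$ with probability at least $1-2e^{-L}$, by (F1). Combining this with (10) and (11) proves (8). ∎

**Lemma B.3.** *Assume $\eta\le1/(8a^2)$. As long as all earlier statistics $\hat g_j$ have satisfied (8), the current weights satisfy (7). If (8) holds in all $R$ rounds, the final weights satisfy $w_jg_j\ge2$ for every $j$.*

*Proof.* When $j$ is frozen, (8) gives $w_jg_j\ge2$. This persists, because $g_j$ is monotone in the weights.

If $j$ stays active in a round, (8) gives, before the doubling,
$$w_jg_j\le2a^2+2a^2\eta w_j\le2a^2+w_j/4.$$
By (6), $g_j\ge1/2$ whenever $w_j\ge2$. So every coordinate about to be doubled satisfies
$$w_j\le8a^2,\qquad w_jg_j\le4a^2.\tag{12}$$
An active weight in round $R$ equals $2^{R-1}/p>8a^2$. Hence every coordinate is frozen by the end.

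It remains to verify (7). Let $\phi(\lambda)=\int_0^\lambda t(x)\,dx$, so that $\phi(\lambda)\ge\min(\lambda,\Lambda)^2/4$. Put
$$\Phi(w)=\mathrm{tr}\,\phi(A)=\mathrm{tr}\,\phi(\Sigma^{1/2}D_w\Sigma^{1/2}).$$
Initially $\Phi\le(\mathrm{tr}A)^2/2\le2$. Differentiating the second expression gives $\partial\Phi/\partial w_j=\Sigma_{jj}g_j(w)$. By (6), a round therefore increases $\Phi$ by at most $4\sum w_jg_j$, summed over the doubled coordinates.

For a fixed $j$, the value $w_jg_j$ at least doubles from one such round to the next. By (12), these values sum to at most $8a^2$. Thus $\Phi\le34a^2p$ throughout, and
$$\sum_k\min(\lambda_k,\Lambda)^2\le136a^2p\le m\Lambda^2/4.\qquad∎$$

### B.3 Main proof

*Proof of Theorem 4.1.* Each round uses a batch independent of the current weights. We apply Lemmas B.2 and B.3 inductively, conditionally on the past. All of the at most $Rq+1\le Cp^2$ statistics then satisfy (8), with the stated probability. On this event, Lemma B.1 gives
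$$e\le3g_Y\le3a(\hat g_Y+a\eta)=U\le3a^2g_Y+6a^2\eta\le3a^2\Lambda e+6a^2\eta.\qquad∎$$

## C Theoretical analysis in Section 5

The notation of this appendix is independent of that in Appendices A and B.

### C.1 Proof of Theorem 5.1

Take the edge to be $\{1,2\}$. Let $W$ collect the $q\ge p/2$ isolated coordinates of $P_\kappa$, and put $b^2=\kappa/(1-\kappa^2)$. For a nonnegative unit vector $u$, define $Q_u$ by replacing $W$ with
$$W=b(X_1+X_2)u+\xi,\qquad\xi\sim\mathcal N(0,I_q).$$
Its precision matrix has $K_{WW}=I$, $K_{W1}=K_{W2}=-bu$ and $K_{12}=-\kappa/(1-\kappa^2)+b^2=0$. So $Q_u$ is MTP$_2$, and honesty gives $Q_u(\{1,2\}\in\hat E)\le\alpha$.

Let $k=\lfloor\sqrt q\rfloor$, and let $\sqrt k\,u$ be the indicator of a uniformly random $k$-subset. Condition on the data outside $W$, and put $t=b^2|\mathbf x_1+\mathbf x_2|^2$. The conditional $\chi^2$-divergence of the mixture from $P_\kappa$ is $\mathbb Ee^{tH/k}-1$, where $H$ is the overlap of two independent $k$-subsets.

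The hypergeometric moment generating function is at most the binomial one. Hence this divergence is at most
$$\exp\{(k^2/q)(e^{t/k}-1)\}-1,$$
which is at most $Ct/k$ for $t\le k$. The conditional total variation distance is thus at most $C\sqrt{t/k}$ for every $t$. Since $\mathbb Et\le4\kappa n$, Jensen's inequality completes the proof. ∎

### C.2 A preliminary lemma for the proof of Theorem 5.2

The lemma says that the far end of a randomly rotated chain cannot be observed.

**Lemma C.1.** *Fix $r\ge1$ and a positive definite tridiagonal matrix $\Psi_0$ indexed by $0,\dots,r$. For $0\le h\le1$, put $\Psi_h=\Psi_0+h\mathbf e_r\mathbf e_r^T$, where $\mathbf e_r$ is the last coordinate vector. Let $\bar V=[y,V]$ have $n$ independent $\mathcal N(0,\Psi_h)$ rows, and let $\Xi$ be an independent $n\times m$ standard Gaussian matrix, with $m\ge n$. Put $G=VV^T+\Xi\Xi^T$ and $\epsilon=\sqrt{n/m}$.*

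*Then the laws of $(y,G)$ for any two values of $h$ are within $C(\epsilon+\sqrt n\,\epsilon^r)$ in total variation, where $C$ depends only on $r$ and $\Psi_0$.*

*Proof.* Fix $h$, and write $\Psi=\Psi_h$, $\Omega=\Psi^{-1}$, $z=\Omega\mathbf e_r$ and $N=\Xi\Xi^T/m-I$. Define
$$T_k(x)=(\bar Vx)^TN^k\bar Vz,\qquad[F]=\mathrm{Var}\bigl(\mathbb E[F\mid y,G]\bigr)^{1/2}.$$
The seminorm $[F]$ is at most the standard deviation of $F$. The score of $(\bar V,\Xi)$ with respect to $h$ is $(T_0(z)-\mathbb ET_0(z))/2$. So the probability of any event determined by $(y,G)$ has derivative at most $[T_0(z)]/2$ in absolute value. It suffices to bound $[T_0(z)]$ uniformly in $h$.

*Moment bounds.* Constants below may depend on the exponents, of which only finitely many are needed. By (F3), $\mathbb E\|N\|^k\le C\epsilon^k$. The gradient of $\mathrm{tr}N^k$ in $\Xi$ is $2kN^{k-1}\Xi/m$, so the Gaussian Poincaré inequality gives $\mathrm{Var}(\mathrm{tr}N^k)\le C\epsilon^2$. By the equivalence of moments of Gaussian polynomials [15], the centered $L^4$ norm of $\mathrm{tr}N^k$ is also at most $C\epsilon$.

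Given $N$, the variable $T_k(x)$ has mean $(x^T\Psi z)\,\mathrm{tr}N^k$ and variance at most $Cn\|N\|^{2k}$, for bounded $x$. Hence
$$[T_k(x)]\le C(\epsilon+\sqrt n\,\epsilon^k),\qquad\|T_k(x)\|_{L^4}\le Cn.\tag{13}$$

*Integration by parts.* Suppose that $x_0=0$, and put $\varphi=\Xi^TN^k\bar Vz/m$. Consider the polynomial vector field
$$\dot{\bar V}=(\Xi\varphi)x^T,\qquad\dot\Xi=-(\bar Vx)\varphi^T.$$
It leaves both $y$ and $G$ fixed. Gaussian integration by parts against smooth compactly supported functions of $(y,G)$ therefore shows that
$$\mathcal D:=\langle\bar V\Omega,\dot{\bar V}\rangle+\langle\Xi,\dot\Xi\rangle-\mathrm{div}\,\dot{\bar V}-\mathrm{div}\,\dot\Xi$$
satisfies $\mathbb E[\mathcal D\mid y,G]=0$.

Write $\gamma_l=\mathrm{tr}(N^l+N^{l+1})/m$. Since $\Xi\varphi=(N^k+N^{k+1})\bar Vz$, the two inner products sum to $(T_k+T_{k+1})(\Omega x-x)$, and $\mathrm{div}\,\dot{\bar V}=m\gamma_k\,x^Tz$. Differentiating $\varphi_j$ in the $j$th column of $\Xi$ and summing over $j$ gives
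$$-\mathrm{div}\,\dot\Xi=T_k(x)+\frac km(T_{k-1}+T_k)(x)+\sum_{l=0}^{k-1}\gamma_{k-1-l}T_l(x),$$
where the last two terms are absent for $k=0$. The terms $T_k(x)$ cancel, leaving
$$\mathcal D=T_k(\Omega x)+T_{k+1}(\Omega x-x)-m\gamma_k\,x^Tz+\frac km(T_{k-1}+T_k)(x)+\sum_{l<k}\gamma_{k-1-l}T_l(x).$$

The third and fourth terms have seminorm at most $C\epsilon$. In the sum, replacing each $\gamma$ by its mean costs at most $C(\epsilon/m)n\le C\epsilon$ in $L^2$. Also $|\mathbb E\gamma_l|\le C\epsilon^{l+2}$. Thus
$$[T_k(\Omega x)]\le[T_{k+1}(\Omega x)]+[T_{k+1}(x)]+C\sum_{l<k}\epsilon^{k+1-l}[T_l(x)]+C\epsilon.\tag{14}$$

*Induction.* We claim that for $j=0,\dots,r$,
$$[T_k(\Psi^iz)]\le C(\epsilon+\sqrt n\,\epsilon^{k+j})\qquad\text{for all }k\ge0\text{ and }0\le i\le r-j.$$
The case $j=0$ is (13). Suppose the claim holds for $j$, and let $i\le r-j-1$. The vector $x=\Psi^{i+1}z=\Psi^i\mathbf e_r$ has $x_0=0$, because $\Psi$ is tridiagonal and $i<r$. Then (14) gives the claim for $j+1$. Taking $j=r$ and $i=k=0$ proves the lemma. ∎

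### C.3 Proof of Theorem 5.2

Constants here may depend on $\nu$. Fix an integer $r>\max(1,1/\nu)$ and put $q=p-2$. Let $\pi$ be a finitely supported law on $\mathbb R^r$ whose moments of degree below $2r$ agree with those of $\mathcal N(0,I_r)$. A product of $r$-point Gauss–Hermite rules has this property. Let $U\in\mathbb R^{q\times r}$ have rows $u_j^T/\sqrt q$, with the $u_j$ drawn independently from $\pi$.

*Step 1: the models.* Let $H$ be the $r\times r$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $1$. For a small fixed $t>0$ and $0\le h\le t$, put $\Theta_h=tH+h\mathbf e_r\mathbf e_r^T$.

Given $U$, $h$ and $\gamma>0$, take independent variables $x\sim\mathcal N(0,1/\gamma)$, $y,\zeta\sim\mathcal N(0,1)$, $f'\sim\mathcal N(0,\Theta_h)$ and $\xi\sim\mathcal N(0,I_q)$. Put $f=ty\mathbf e_1+f'$ and $W^\circ=Uf+\xi$. We observe
$$X_1=\frac{y+x}{\sqrt2},\qquad X_2=\frac{y-x}{\sqrt2},\qquad W=W^\circ+\frac{y+\zeta}{\sqrt q}\mathbf 1.$$

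Write $\bar U=[\mathbf 1/\sqrt q,\,U]$, $\Gamma=\bar U^T\bar U$, $\bar\Theta=\mathrm{diag}(1,\Theta_h)$ and $b=(1,t\mathbf e_1)$. The precision matrix of $(y,W)$ has blocks
$$K_{WW}=I-\bar U(\bar\Theta^{-1}+\Gamma)^{-1}\bar U^T,\qquad K_{Wy}=-\bar U(I+\bar\Theta\Gamma)^{-1}b,$$
$$K_{yy}=1+b^T\Gamma(I+\bar\Theta\Gamma)^{-1}b.$$

Let $\mathcal A$ be the event $\|\Gamma-I\|\le q^{-1/2}\log q$, whose probability tends to one. The $u_j$ are bounded. So on $\mathcal A$, the off-diagonal entries of $qK_{WW}$ and the entries of $\sqrt qK_{Wy}$ all equal $-1/2+O(t)+o(1)$. They are negative for $t$ small and $p$ large. Moreover,
$$K_{yy}=J(h)+O(q^{-1/2}\log q),\qquad J(h):=\tfrac32+t^2\bigl((I+\Theta_h)^{-1}\bigr)_{11}.$$
The corner entry of the inverse of an irreducible tridiagonal matrix is nonzero. Hence $J'(h)=-t^2((I+\Theta_h)^{-1})_{1r}^2<0$.

In the observed coordinates, $K_{W1}=K_{W2}=K_{Wy}/\sqrt2$ and
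$$\rho_{12}=\frac{\gamma-K_{yy}}{\gamma+K_{yy}}.$$
Condition $U$ on $\mathcal A$. Define the null prior by $h=0$ and $\gamma=K_{yy}$, and the alternative prior by $h=t$ and $\gamma=J(0)$. For large $p$, both are supported on MTP$_2$ laws. Under the first, $\rho_{12}=0$. Under the second, $\rho_{12}\ge\kappa$ for a constant $\kappa>0$.

Up to $O(t)+o(1)$, every covariance eigenvalue is $2/3$, $1$ or $2\pm\sqrt2$. So both priors are supported on $\mathcal P$.

*Step 2: the two mixtures are close.* We modify the $n$-sample mixtures in three ways, each at a cost of $o(1)$ in total variation.

First, replace $\gamma$ by $J(0)$ under the null, at cost $O(\sqrt{n/q}\log q)$, and drop the conditioning on $\mathcal A$. The observations are now generated from $(y,W^\circ)$ by the same randomization under both hypotheses. It suffices to compare the samples of $(y,W^\circ)$.

Second, replace $\pi$ by $\mathcal N(0,I_r)$. Condition on the samples of $y$ and on the $n\times r$ matrix $F$ of samples of $f$. The columns of $\mathbf W^\circ$ are then independent mixtures of $\mathcal N(Fu/\sqrt q,I_n)$. The Taylor expansion of the $\mathcal N(\mu,I_n)$ density in $\mu$, through degree $2r-1$, has remainder at most $C|\mu|^{2r}$ in $L^1$. By moment matching, the total cost is at most
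$$Cq\,\mathbb E(\|F\|^2/q)^r\le Cq(n/q)^r\to0.$$

Third, write the Gaussian matrix $U$ as $O(U^TU)^{1/2}$, where $O$ is a uniformly random orthonormal frame independent of $U^TU$. Replacing $U$ by $O$ changes only the covariance of the $(r+1)$-vector $(y,O^TW^\circ)$. The cost is at most $C\sqrt n\,\mathbb E\|U^TU-I\|\le C\sqrt{n/q}$.

Now $\mathbf W^\circ$ equals $[V,\Xi]$ times an independent uniformly random orthogonal matrix. Here $[y,V]$ and $\Xi$ are as in Lemma C.1, with $m=q-r$ and
$$\Psi_h=\begin{pmatrix}1&t\mathbf e_1^T\\ t\mathbf e_1&I+\Theta_h+t^2\mathbf e_1\mathbf e_1^T\end{pmatrix}.$$
This matrix is tridiagonal. By rotational invariance, the law of $\mathbf W^\circ$ given $(y,G)$ does not depend on $h$. Lemma C.1 bounds the remaining distance by $C(p^{-\nu/2}+p^{(1-r\nu)/2})$, which tends to zero.

The two error probabilities of any test sum to at least one minus the total variation distance between the mixtures. The theorem follows. ∎

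## D Theoretical analysis in Section 6

*Proof of Proposition 6.1.* Use the edge $\{1,2\}$ and the $q\ge p/2$ isolated coordinates $W$ of Appendix C.1. We may assume $q\ge2n+2$, since otherwise the bound is trivial.

Write $X_i=\sqrt\kappa\,Z+\sqrt{1-\kappa}\,\zeta_i$ for $i=1,2$, with independent standard normal $Z,\zeta_1,\zeta_2$. Replace $W$ by $O(\xi_1,\dots,\xi_{q-1},hZ)^T$, where $O$ is orthogonal, $h>0$ and the $\xi_k$ are fresh standard normal variables. The resulting law is nonsingular. It has $\rho_{12}=0$, because $W$ determines $Z$.

Average over a uniformly random $O$. Under this mixture and under $P_\kappa$, rotational invariance reduces $\mathbf W$ to $\mathbf W\mathbf W^T$. Under $P_\kappa$, this is an $n\times n$ Wishart matrix with $q$ degrees of freedom, independent of the other data. Under the mixture, as $h\to0$, the joint law converges in total variation to the same law with $q-1$ degrees of freedom, by continuity of translation in $L^1$.

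The ratio of the two Wishart densities is proportional to $\det^{1/2}$. By Bartlett's decomposition and the bound $(\mathbb E\chi_k)^2\ge k-1$, their $\chi^2$-divergence is
$$\prod_{k=q-n}^{q-1}\frac{k}{(\mathbb E\chi_k)^2}-1\le\frac n{q-n-1}.$$
The total variation distance is therefore at most $C\sqrt{n/p}$. Honesty bounds the probability of reporting $\{1,2\}$ under the mixture by $\alpha$, and the result follows. ∎
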